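\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}
\newcommand{\sX}{\mathsf X}
\newcommand{\eps}{\varepsilon}
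\newcommand{\op}{{\mathrm{op}}}
\newcommand{\wh}{\widehat}

\title{Unbiased Auto-differentiable Ensemble Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-differentiable ensemble Kalman filters (AD-EnKFs) learn a dynamical system from partial, noisy observations by differentiating through a filter. We ask whether they learn the true system when it is nonlinear. Consider analytic, deterministic, detectable dynamics with $d$ variables, observed $T$ times with Gaussian noise of small size $\eps$. No hyperbolicity or mixing is assumed. We prove that a localized AD-EnKF with $O(\log dT)$ particles, started near the truth, has parameter error of order $\eps/\sqrt{dT}+\eps^2$. The second term is a bias that more data do not remove. We then eliminate it by adding \emph{imaginary} noise to the observations and running a recentered filter in complex arithmetic. Outside an exponentially unlikely event, the new loss and its gradient are exactly unbiased for their values on noise-free data. The error becomes $\eps/\sqrt{dT}$ for records of size up to $e^{c/\eps^2}$, and flexible surrogate models satisfy an oracle inequality with no bias term. For ergodic systems, the asymptotic variance reaches the Cram\'er--Rao bound as the filter's model noise is reduced.
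\end{abstract}

\section{Introduction}
Chen, Sanz-Alonso and Willett \cite{CSW} proposed to learn unknown dynamics by gradient ascent on the log-likelihood estimate of an ensemble Kalman filter (EnKF). Their main experiments use a deterministic chaotic system, partial observations, long records, and in some cases fewer particles than state variables. Their theorems concern linear dynamics, with the dimension and the record length fixed, and they name the nonlinear case as a future direction. In that case the EnKF likelihood does not in general converge to the true likelihood. It is therefore unclear whether maximizing it recovers the true dynamics.

We answer this question for deterministic dynamics and small observation noise. Let $d$ be the state dimension, $T$ the record length and $\eps$ the noise level. Near the truth, gradient descent converges at a rate independent of $d$ and $T$, with parameter errors of the following orders:
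\[
\text{AD-EnKF:}\quad \frac{\eps}{\sqrt{dT}}+\eps^2,
\qquad\qquad
\text{complex AD-EnKF (\S\ref{sec:complex}):}\quad \frac{\eps}{\sqrt{dT}}.
\]
Both bounds hold for $dT\le e^{c/\eps^2}$, and the term $\eps^2$ is sharp. At a fixed ratio of model noise to observation noise, AD-EnKF can thus stop improving after about $\eps^{-2}$ data points. The complex version keeps improving for exponentially many, at a comparable cost per iteration.

The main idea is the following. A suitably centered filter that is given the true model and noise-free data makes no prediction error. The bias comes from passing noise through a nonlinear recursion. We cannot subtract the observation noise $\eta$, but we can add $\mathrm i\eta'$, where $\eta'$ is an independent copy of $\eta$. The total noise $\zeta=\eta+\mathrm i\eta'$ has a rotation-invariant law. The mean value property then gives
\begin{equation}\label{eq:idea}
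\E\,\Lambda(\zeta)=\Lambda(0)
\end{equation}
for every integrable holomorphic function $\Lambda$. On average, a holomorphic filter behaves as if it had seen noise-free data.

The difficulty is that $\Lambda$ must be the loss of the entire filter. It involves $T$ compositions of a possibly chaotic map and $T$ inversions of complex matrices built from sample covariances. We prove that it is holomorphic on a polydisc whose radius does not depend on $d$ or $T$, and that its sensitivities decay exponentially in space and time.

\subsection{Contributions}
\begin{itemize}
\item We prove a learning guarantee for AD-EnKF with nonlinear dynamics, partial observations and covariance tapering. Its constants do not depend on $d$ or $T$ (Theorem \ref{thm:real}).
\item We introduce the complex AD-EnKF and prove that its loss and gradient are unbiased at finite ensemble size (Theorem \ref{thm:unbiased}). This gives an oracle inequality for surrogate models (Corollary \ref{cor:oracle}).
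\item We show that it learns parameters at rate $\eps/\sqrt{dT}$ over exponentially large records (Theorem \ref{thm:main}). For ergodic systems it approaches the Cram\'er--Rao bound (Theorem \ref{thm:CR}).
\end{itemize}

\subsection{Related Work}
AD-EnKF has been extended to reduced-order models \cite{ROAD}, to learned filtering parameters \cite{ASW} and to adaptive inflation \cite{RZGG}. Expectation-maximization is an alternative \cite{BBCB}. Katzfuss, Stroud and Wikle \cite{KSW} note that for non-Gaussian forecasts the EnKF likelihood converges to a scoring rule rather than to the likelihood. We know of no earlier bound on the parameter learned by AD-EnKF for nonlinear dynamics.

More is known about state estimation. Localization is analyzed in \cite{Tong,AS}, and time-uniform bounds for linear models are proved in \cite{DNR,CSWa}. Long-time accuracy for chaotic models is proved in \cite{SW}. Accuracy at the noise level does not control a bias of order $\eps^2$, nor the derivatives of the filter. Our stability proof uses the substitute particles of \cite{LMT,CSW}, classical Kalman stability arguments \cite{AM}, and the conjugation method of Combes and Thomas \cite{CT}. Spatial decay of Riccati gains is known in related settings; see, e.g., \cite{Shin}.

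The identity \eqref{eq:idea} is not new. Its use to correct for measurement error is due to Stefanski \cite{Stef} and was developed in \cite{SC,NS}; see also the corrected scores of Nakamura \cite{Nak}. Those works treat regression with independent observations. Fitting parameters by making an observer synchronize with the data is also a known idea \cite{Par}. Our contribution is to show that the correction can be carried through an ensemble filter, uniformly in space and time, without loss of first-order efficiency.

For noisily observed deterministic systems, McGoff, Mukherjee, Nobel and Pillai \cite{MMNP} prove consistency of maximum likelihood under mixing conditions, which they verify for Axiom A attractors. Their result does not need small noise, but it gives neither a rate nor an algorithm. Pisarenko and Sornette \cite{PS} discuss the inconsistency of simple least squares methods. Horbelt and Timmer \cite{HT} report, mainly numerically, rates faster than $T^{-1/2}$.

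\subsection*{Outline}
Section \ref{sec:setting} states the assumptions. Section \ref{sec:real} analyzes AD-EnKF, and Section \ref{sec:complex} presents the complex version. Section \ref{sec:examples} gives two examples, and Section \ref{sec:end} concludes. Proofs are in the appendices.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or a sequence of vectors, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_\op$ for the Euclidean operator norm. For $X\in\Cx^{d\times N}$, $X^n$ is the $n$-th column and $|X|_\infty$ is the largest Euclidean norm of a row. The entrywise product is $\circ$. The transpose $\top$ \emph{never includes complex conjugation}. For an event $\cE$ we set $\|U\|_{\cE}:=\E[|U|^2\mid\cE]^{1/2}$.

\section{Problem Formulation}\label{sec:setting}
\subsection{Setting and Assumptions}
The data are generated by
\begin{equation}
x_t=F^*(x_{t-1}),\qquad y_t=Hx_t+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\cN(0,\eps^2I_d),\qquad 1\le t\le T.
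\end{equation}
The matrix $H\in\R^{d\times d}$ and the level $\eps$ are known. Partial observations correspond to zero rows of $H$. The data in those rows do not affect any estimator below, so they need not be available. The filters use a model noise covariance $Q=q\eps^2I$, where $q>0$ is chosen by the user.

The coordinates carry a pseudometric $|i-j|$ in which balls of radius $R$ have at most $C_0(1+R)^\nu$ points. A system without spatial structure is covered by setting all distances to zero and taking $C_0\ge d$. For $a\ge0$, let
\[
\|M\|_a:=\max\Big\{\max_i\sum_j|M_{ij}|e^{a|i-j|},\ \max_j\sum_i|M_{ij}|e^{a|i-j|}\Big\}.
\]
This norm is submultiplicative and dominates $\|\cdot\|_\op$. Let $\cK\subset\R^d$ contain the orbit, and let $\Omega\subset\Cx^d$ be its open $r_0$-neighborhood in $|\cdot|_\infty$. Let $\cH$ be the space of holomorphic maps $F:\Omega\to\Cx^d$ with
\[
\|F\|:=\sup_{z\in\Omega}\big(|F(z)|_\infty+\|DF(z)\|_{a_0}\big)<\infty,
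\]
where $a_0>0$ is fixed. We call $F$ \emph{real} if it maps real points to real points. Set $A_t:=DF^*(x_{t-1})$. The next two assumptions are in force throughout.

\begin{assumption}[Analyticity and locality]\label{as:an}
$F^*\in\cH$ is real, and $\|F^*\|+\|H\|_{a_0}\le C_0$.
\end{assumption}

\begin{assumption}[Detectability]\label{as:det}
There are $\lambda_0<1$ and real matrices $K_t'$ with $\|K_t'\|_\op\le C_0$ such that
\[
\|(I-K_t'H)A_t\cdots(I-K'_{s+1}H)A_{s+1}\|_\op\le C_0\lambda_0^{t-s},\qquad 0\le s<t\le T.
\]
\end{assumption}

The matrices $K'_t$ are not used by the algorithms. Products of the $A_t$ alone may grow exponentially.

\subsection{Parameterized Dynamics and Fisher Information}
For a family $F_\theta$ with $\theta\in\R^p$ and $F_{\theta^*}=F^*$, let $B_t:=\partial_\theta F_{\theta^*}(x_{t-1})$. Define a symmetric matrix $I_T^q$ by
\begin{equation}\label{eq:info}
u^\top I_T^qu:=\min_{\varphi_{0:T}}\ \sum_{t=1}^T\Big(|H\varphi_t|^2+q^{-1}|\varphi_t-A_t\varphi_{t-1}-B_tu|^2\Big).
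\end{equation}
For $q=0$, the second term is replaced by the constraint $\varphi_t=A_t\varphi_{t-1}+B_tu$. Then $\eps^{-2}I_T^0$ is the Fisher information for $\theta$ when $x_0$ is unknown, and $\eps^2(I_T^0)^{-1}$ is the Cram\'er--Rao bound. Our results on parameter learning use one more assumption.

\begin{assumption}[Parameterization and excitation]\label{as:par}
The map $\theta\mapsto F_\theta\in\cH$ is holomorphic and bounded by $C_0$ on the complex ball $|\theta-\theta^*|<r_0$, and $F_\theta$ is real for real $\theta$. Moreover, $I_T^q\succeq c_0\,dT\,I_p$.
\end{assumption}

The factor $d$ is natural when parameters are shared across locations. From now on, $C,c,a>0$ and $\lambda\in(0,1)$ depend only on $C_0,c_0,r_0,a_0,\lambda_0,\nu,p$ and $q$, and may change from line to line. A subscript $\ell$ indicates further dependence on the tapering radius $\ell$. \emph{No constant depends on $d$, $T$, $N$ or $\eps$.}

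\section{Auto-differentiable Ensemble Kalman Filters and their Bias}\label{sec:real}
\subsection{Ensemble Kalman Filters}
We use the perturbed observation EnKF of \cite{CSW} with $N\ge2$ particles. The tapering matrix $\rho$ is real and symmetric, with
\[
|\rho_{ij}|\le1,\qquad |1-\rho_{ij}|\le C_0|i-j|/\ell,\qquad \rho_{ij}=0\ \text{ for }|i-j|>\ell.
\]
The Gaspari--Cohn taper used in \cite{CSW} has these properties.

Put $\sigma:=\eps\sqrt{N-1}$ and write the particles as $x_t^n=m_t+\sigma X_t^n$, where $m_t$ is their mean. Similarly, write the simulated model noise as $\sqrt q(\bar\xi_t+\sigma\Xi_t^n)$ and the observation perturbations as $\bar\gamma_t+\sigma\Gamma_t^n$. The initial particles are Gaussian with covariance $\eps^2I$. Let $\Pi:=I_N-\mathbf 1\mathbf 1^\top/N$. For a model $F$, the anomalies evolve by
\begin{equation}\label{eq:anom}
\begin{aligned}
\wh X_t&=\sigma^{-1}\big[F(m_{t-1}+\sigma X_{t-1}^n)-F(m_{t-1})\big]_{n=1}^N\,\Pi+\sqrt q\,\Xi_t,\\
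\wh C_t&=\rho\circ(\wh X_t\wh X_t^\top),\qquad S_t=H\wh C_tH^\top+I,\qquad K_t=\wh C_tH^\top S_t^{-1},\\
X_t&=\wh X_t+K_t(\Gamma_t-H\wh X_t),
\end{aligned}
\end{equation}
and the means by
\begin{equation}\label{eq:mean}
\wh m_t=\frac1N\sum_{n=1}^NF(x_{t-1}^n)+\sqrt q\,\bar\xi_t,\qquad e_t=y_t-H\wh m_t,\qquad m_t=\wh m_t+K_t(e_t+\bar\gamma_t).
\end{equation}
We omit a spin-up period of $t_0$ steps from the log-likelihood. Maximizing it is then equivalent to minimizing
\begin{equation}
\cL^{\rm AD}:=\frac12\sum_{t_0<t\le T}\big(e_t^\top S_t^{-1}e_t+\eps^2\log\det S_t\big).
\end{equation}

The quality of the ensemble is measured by one number. Each row of $X_0,\Xi_t,\Gamma_t$ has a location $\alpha=(t,i)$ in space-time. For $\beta=(s,j)$ put $|\alpha-\beta|:=|t-s|+|i-j|$. Let $\kappa$ be the least number such that, for any two different rows $z,z'$ with locations $\alpha,\beta$,
\begin{equation}\label{eq:kappa}
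\big||z|^2-1\big|\le\kappa,\qquad |\langle z,z'\rangle|\le\kappa(1+|\alpha-\beta|).
\end{equation}
For Gaussian draws and $k\le1$, Bernstein's inequality gives $\mathbb P(\kappa>k)\le C(dT)^2e^{-cNk^2}$.

All results are conditional on $m_0$ and on these rows, which are independent of the other random variables. We assume throughout, for suitable constants, that
\begin{equation}\label{eq:standing}
\ell\ge C,\qquad t_0\ge C_\ell\log(d/\eps),\qquad \kappa+\sigma+t_0/T+|m_0-x_0|_\infty\le c_\ell .
\end{equation}
The conditions on $\kappa$ and $\sigma$ hold with high probability if $C_\ell\log(dT)\le N\le c_\ell\eps^{-2}$. Two small quantities appear in the results:
\[
\omega:=\frac C\ell+C_\ell\Big(\kappa+\sigma+\sqrt{t_0/T}\Big),\qquad
\pi_\eps:=3dT\,e^{-r_\ell^2/(2\eps^2)}+(2/e)^{dT}.
\]
Here $r_\ell>0$ is the radius given by Proposition \ref{prop:holo}.

\subsection{Parameter Learning: Nonlinear Setting}
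We say that a loss is \emph{well conditioned with minimizer $\wh\theta$} if, for some radius $r'_\ell>0$, the following hold:
\begin{itemize}
\item its Hessian lies between $c\,dT\,I$ and $C\,dT\,I$ on the ball $|\theta-\theta^*|\le r_\ell'$;
\item its minimizer $\wh\theta$ on that ball satisfies $|\wh\theta-\theta^*|\le r'_\ell/4$.
\end{itemize}
Gradient descent with step $(CdT)^{-1}$, started within $r'_\ell/4$ of $\theta^*$, then reduces the distance to $\wh\theta$ by a factor $1-c/C$ per iteration.

\begin{theorem}\label{thm:real}
Under Assumption \ref{as:par}, there is a centered Gaussian vector $Z$, linear in $\eta_{1:T}$, with
\begin{equation}\label{eq:Z}
\operatorname{Cov}(Z)\preceq\eps^2(I_T^q)^{-1},
\end{equation}
for which the following holds. On an event $\cE'$ of probability at least $1-\pi_\eps$, the loss $\cL^{\rm AD}$ is well conditioned, and its minimizer satisfies
\[
\|\wh\theta^{\rm AD}-\theta^*-Z\|_{\cE'}\le\Big(\omega+\frac{C_\ell}{\sqrt N}\Big)\frac{\eps}{\sqrt{dT}}+C_\ell\,\eps^2 .
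\]
\end{theorem}

In particular, the gradients do not explode, even for chaotic dynamics. The last term cannot be removed, as \S\ref{sec:linear} shows.

\section{Complex Auto-differentiable Ensemble Kalman Filters}\label{sec:complex}
\subsection{Main Algorithm}
We keep \eqref{eq:anom} and replace \eqref{eq:mean} by
\begin{equation}\label{eq:cmean}
\wh m_t=F(m_{t-1}),\qquad e_t=y_t+\mathrm i\eta_t'-H\wh m_t,\qquad m_t=\wh m_t+K_te_t,
\end{equation}
where the $\eta_t'\sim\cN(0,\eps^2I)$ are simulated independently. The loss is
\begin{equation}\label{eq:loss}
\cL:=\operatorname{Re}\Lambda,\qquad \Lambda:=\frac12\sum_{t_0<t\le T}e_t^\top S_t^{-1}e_t .
\end{equation}
Besides adding imaginary noise, we have centered the ensemble on a control forecast and dropped the log-determinant. These two changes make the loss vanish when the model, the initial mean and the data are exact.

\begin{algorithm}[H]
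\caption{Complex AD-EnKF}
\begin{algorithmic}[1]
\Statex {\bf Input}: Data $y_{1:T}$, initial mean $m_0$, initial parameter $\theta^0$, step size $h$.
\State Draw $\eta'_{1:T}$, $X_0$, $\Xi_{1:T}$ and $\Gamma_{1:T}$ once.
\For{$k=0,1,2,\dots$}
\State Run \eqref{eq:anom} and \eqref{eq:cmean} in complex arithmetic with $F=F_{\theta^k}$.
\State Auto-differentiate \eqref{eq:loss} and set $\theta^{k+1}=\theta^k-h\nabla_\theta\cL(\theta^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Unbiasedness of the Loss and its Gradient}
Let $\cL^0(F)$ be the loss \eqref{eq:loss} that results when $y_t+\mathrm i\eta'_t$ is replaced by the noise-free data $Hx_t$. Let $\zeta_t:=\eta_t+\mathrm i\eta_t'$ and
\[
\cE:=\Big\{\max_{1\le t\le T}|\zeta_t|_\infty\le r_\ell,\quad |\zeta_{1:T}|^2\le4dT\eps^2\Big\}.
\]

\begin{theorem}\label{thm:unbiased}
The event $\cE$ has probability at least $1-\pi_\eps$. On it, the complex filter is well defined for every real $F\in\cH$ with $\|F-F^*\|\le r_\ell$, and
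\[
\E[\cL(F)\mid\cE]=\cL^0(F).
\]
The same identity holds for all derivatives with respect to $F$. Moreover, for every such $F$ and every $\tau>0$,
\begin{equation}\label{eq:conc}
\mathbb P\Big(|\cL(F)-\cL^0(F)|>C_\ell\,\eps\sqrt\tau\big(\sqrt{\cL^0(F)}+\eps\sqrt{dT}\big)\ \Big|\ \cE\Big)\le2e^{-\tau}.
\end{equation}
\end{theorem}

The identity is exact at finite $N$ and needs no identifiability. It therefore applies to flexible and misspecified model classes.

\begin{corollary}\label{cor:oracle}
Let $\cF$ be a compact class of real maps within distance $r_\ell$ of $F^*$, with an $\eps^2/(dT)$-net $\cF_0\subset\cF$. Let $\wh F$ minimize $\cL$ over $\cF$. Let $\tau\ge1$, and suppose $\tau':=\tau+\log\#\cF_0\le dT$. Given $\cE$, with probability at least $1-2e^{-\tau}$,
\[
\frac{\cL^0(\wh F)}{dT}\le C_\ell\inf_{F\in\cF}\frac1{dT}\sum_{t=0}^{T-1}|F(x_t)-F^*(x_t)|^2+C_\ell\,\eps^2\sqrt{\frac{\tau'}{dT}} .
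\]
If $H=I$, the same bound holds for the forecast error $\frac1{dT}\sum_{t_0<t<T}|\wh F(x_t)-F^*(x_t)|^2$.
\end{corollary}

This covers model correction in the sense of \cite{CSW}, when the approximate model is close to $F^*$ and the correction is a small convolutional network with analytic activations. For a Lipschitz parameterization by $p$ bounded weights, $\log\#\cF_0=O(p\log(dT/\eps))$.

\subsection{Parameter Learning and Efficiency}
\begin{theorem}\label{thm:main}
Under Assumption \ref{as:par}, the loss $\cL$ is well conditioned on $\cE$. With $Z$ as in Theorem \ref{thm:real}, its minimizer satisfies
\[
\|\wh\theta-\theta^*-Z\|_{\cE}\le\omega\,\frac{\eps}{\sqrt{dT}} .
\]
In particular, $\|\wh\theta-\theta^*\|_\cE\le C\eps/\sqrt{dT}$.
\end{theorem}

The vector $Z$ is the same in both theorems, so the added noise costs nothing at first order. The reason is that its first-order effect is purely imaginary and is discarded in \eqref{eq:loss}.

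It remains to compare \eqref{eq:Z} with the Cram\'er--Rao bound. Here we fix the system and regard $I_T^q$ as a function of $x_0$.

\begin{theorem}\label{thm:CR}
Let $F_\theta$ be holomorphic and bounded as in Assumption \ref{as:par}. Let $\mu$ be an ergodic $F^*$-invariant probability measure on $\cK$ with $\int I_L^0\,d\mu\succ0$ for some $L$. There is a matrix $V\succeq0$ such that, for $\mu$-almost every $x_0$,
\[
\lim_{T\to\infty}T(I_T^0)^{-1}=V,\qquad\qquad \lim_{q\downarrow0}\ \limsup_{T\to\infty}\ \|T(I_T^q)^{-1}-V\|_\op=0 .
\]
For each $q>0$, the excitation condition in Assumption \ref{as:par} holds for all large $T$.
\end{theorem}

To combine the two results, fix a tolerance $\delta>0$. Choose $q$ small and then $\ell$ large. Let $T\to\infty$ with $\eps^2\log T\to0$ and $\kappa+\sigma+t_0/T\to0$. Then $\mathbb P(\cE)\to1$, and $\sqrt T(\wh\theta-\theta^*)/\eps$ is eventually within $\delta$, in $\|\cdot\|_\cE$, of a centered Gaussian with covariance at most $V+\delta I$.

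Thus the estimator reaches the Cram\'er--Rao bound on the scale $\eps/\sqrt T$, up to any tolerance. The matrix $V$ may be singular. In its null directions the error can be made $o(\eps/\sqrt T)$, and we do not determine its exact order.

\subsection{Truncated Gradients, Ensemble Size and Cost}
Truncated backpropagation does not bring the bias back. If $\theta$ is fixed during a pass, the truncated gradient of $\Lambda$ is still holomorphic in $\zeta$, and each of its terms contains an innovation $e_t$. For $m_0=x_0$, its mean at $\theta^*$ given $\cE$ is therefore exactly zero, for any truncation length.

The results of this section use the ensemble draws only through \eqref{eq:kappa}, so $N$ can be made independent of $d$ and $T$. Given $k\in(0,1)$, color the rows greedily so that rows within distance $1/k$ get different colors. Assign to the colors orthonormal vectors orthogonal to $\mathbf 1$. This gives $\kappa\le k$ with $N\le Ck^{-\nu-1}$.

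Complex arithmetic multiplies the time and memory of each AD-EnKF iteration by a constant.

\section{Examples}\label{sec:examples}
\subsection{Linear Model}\label{sec:linear}
We show that the term $\eps^2$ in Theorem \ref{thm:real} is sharp. Take $d=1$, $H=1$, $F_\theta(x)=\theta x$, $\theta^*=1$ and $x_t\equiv1$. As $N\to\infty$, the EnKF likelihood converges to the Kalman likelihood \cite[Theorem 3.1]{CSW}.

In steady state, the innovations are obtained from $y$ by the transfer function $(1-\theta z)/(1-\theta z/S)$, where $|\theta|<S$. With $U_\theta(z):=|1-\theta z|^2$, the Riccati equation reads $S|1-\theta z/S|^2=q+U_\theta(z)$ for $|z|=1$. Writing $\langle\cdot\rangle$ for the average over the unit circle, we get
\[
\lim_{T\to\infty}\lim_{N\to\infty}\frac2T\cL^{\rm AD}(\theta)=\frac{(1-\theta)^2}{q+(1-\theta)^2}+\eps^2g(\theta),\qquad
g(\theta):=\Big\langle\log(q+U_\theta)+\frac{U_\theta}{q+U_\theta}\Big\rangle .
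\]
At $\theta=1$ we have $\partial_\theta U_\theta=U_1$. Hence
\[
g'(1)=\Big\langle \frac{U_1}{q+U_1}+\frac{qU_1}{(q+U_1)^2}\Big\rangle>0,
\]
and the local minimizer is $1-\frac12qg'(1)\eps^2+O(\eps^4)$. As in our theorems, $q$ is fixed here. We make no claim about the order of the bias when $Q$ is also learned.

\subsection{Lorenz-96}
Let $F^*$ be the time-$\Delta$ flow of
\[
f^{(i)}(x)=x^{(i-1)}(x^{(i+1)}-x^{(i-2)})-x^{(i)}+8
\]
on a cycle of $d$ sites. Let $R$ bound $|x(\cdot)|_\infty$ along the continuous trajectory. It is finite by dissipativity, and the constants below depend on $d$ only through $R$.

The vector field is a finite-range polynomial. Gr\"onwall's inequality, applied in $|\cdot|_\infty$ to the flow and in $\|\cdot\|_1$ to the variational equation, gives Assumption \ref{as:an} with $a_0=1$ for every $\Delta$. It also gives the holomorphy in Assumption \ref{as:par} for the 18-parameter polynomial family of \cite{CSW}.

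If $H=I$, Assumption \ref{as:det} holds with $K'_t=I$. Now let $H$ be a coordinate projection whose unobserved sites are at least three apart. This includes the two-out-of-three pattern of \cite{LSSS,CSW}. With $H_\perp:=I-H$ we have $H_\perp Df\,H_\perp=-H_\perp$. Therefore
\[
\|H_\perp A_tH_\perp\|_\op\le1-\Delta+C(R)\Delta^2\qquad\text{for }\Delta\le1,
\]
and Assumption \ref{as:det} holds with $K_t'=I$ for $\Delta\le\Delta_0(R)$.

Theorem \ref{thm:unbiased} and Corollary \ref{cor:oracle} thus apply in both cases. The parameter theorems also need excitation, which depends on the orbit. For $H=I$, \eqref{eq:info} gives $I_T^q\succeq c\sum_{t\ge2}B_t^\top B_t$. When $\theta$ is the forcing and $\Delta$ is small, $B_t=\Delta\mathbf 1+O(\Delta^2)$ entrywise, so excitation holds on every orbit.

\section{Conclusions and Future Directions}\label{sec:end}
A localized AD-EnKF learns nonlinear dynamics with a small ensemble, up to a bias of order $\eps^2$. Imaginary perturbations remove this bias and preserve first-order efficiency.

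The results are local: the initial model and state must lie within a fixed distance of the truth. They require analytic deterministic dynamics and small Gaussian noise of known covariance. At fixed $\eps$ they cover records of size up to $e^{c/\eps^2}$, which gives exponentially small error but not consistency as $T\to\infty$. We have not tested the method numerically, and our constants do not indicate how large $\eps$ may be in practice. Removing the bias for stochastic dynamics with partial observations remains open.

\appendix

\section{Holomorphic Stability of the Filter}
We apply one perturbation lemma three times: to the Kalman filter, to its tapered version, and to the ensemble. Cauchy's estimates on balls of normed spaces have constants independent of the dimension, and we use them freely.

\begin{lemma}\label{lem:stab}
Let $\cT_t$ be linear maps on a complex Banach space with $\|\cT_t\cdots\cT_{s+1}\|\le M\lambda^{t-s}$, where $M\ge1$ and $\lambda<1$.
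\begin{enumerate}
\item[(1)] If $\|\cT_t'-\cT_t\|\le\delta$ for all $t$, then $\|\cT'_t\cdots\cT'_{s+1}\|\le M(\lambda+M\delta)^{t-s}$.
\item[(2)] Let $\cG_t(w,u)$ be holomorphic on the ball of radius $r$ about $(\bar w_{t-1},0)$, with $\|\cG_t-\bar w_t\|\le M$ there. There are $c',C'>0$ and $\lambda'<1$, depending only on $r,M,\lambda$, with the following property. Suppose that, for all $t$,
\[
\|D_w\cG_t(\bar w_{t-1},0)-\cT_t\|\le c',\qquad
\|\cG_t(\bar w_{t-1},0)-\bar w_t\|+\|u_t\|+\|w_0-\bar w_0\|\le\delta\le c'.
\]
Then $w_t=\cG_t(w_{t-1},u_t)$ is defined for all $t$, and $\|w_t-\bar w_t\|\le C'\delta$. Moreover, $\|\partial w_t/\partial w_s\|\le C'(\lambda')^{t-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Expand the product. A term with $k$ perturbations has norm at most $M^{k+1}\delta^k\lambda^{t-s-k}$.

(2) Let $\Delta_t:=w_t-\bar w_t$. As long as $\|\Delta_{t-1}\|\le r/4$, Cauchy's estimates give $\Delta_t=\cT_t'\Delta_{t-1}+O(\delta)$. Here $\cT_t'$ is an averaged Jacobian, and $\|\cT'_t-\cT_t\|\le c'+O(\|\Delta_{t-1}\|)$. Choose $c'$ and $r_1\le r/4$ so that this is at most $(1-\lambda)/(2M)$ when $\|\Delta_{t-1}\|\le r_1$. If $\|\Delta_s\|\le r_1$ for all $s<t$, part (1) gives $\|\Delta_t\|\le C'\delta$. Reducing $c'$ so that $C'c'\le r_1$ closes the induction. The Jacobians along $(w_t)$ are within $O(c')$ of $\cT_t$, so (1) also gives the last claim.
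\end{proof}

Let $\mathrm K(P):=PH^\top(HPH^\top+I)^{-1}$. The Kalman filter along the true orbit is given by $\sP_0=I$ and
\begin{equation}\label{eq:KF}
\wh\sP_t=A_t\sP_{t-1}A_t^\top+qI,\qquad \sK_t=\mathrm K(\wh\sP_t),\qquad
\sP_t=(I-\sK_tH)\wh\sP_t(I-\sK_tH)^\top+\sK_t\sK_t^\top .
\end{equation}
Set $\sS_t:=H\wh\sP_tH^\top+I$, $\sM_t:=(I-\sK_tH)A_t$ and $\Psi_{t,s}:=\sM_t\cdots\sM_{s+1}$. We will use the identity
\begin{equation}\label{eq:orth}
\sK_t-(I-\sK_tH)\wh\sP_tH^\top=0 .
\end{equation}

\begin{lemma}\label{lem:KF}
For some $0<a\le a_0/2$, the matrices $\sP_t,\wh\sP_t,\sS_t^{-1},\sK_t$ are bounded by $C$ in $\|\cdot\|_{2a}$, and $\|\Psi_{t,s}\|_{2a}\le C\lambda^{t-s}$.
\end{lemma}
\begin{proof}
The Kalman gains minimize the error covariance. Comparison with the gains of Assumption \ref{as:det} gives $qI\preceq\wh\sP_t\preceq CI$. With $\widetilde\sM_t:=A_{t+1}(I-\sK_tH)$, it follows that
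\[
\widetilde\sM_t\wh\sP_t\widetilde\sM_t^\top\preceq\wh\sP_{t+1}-qI\preceq(1-q/C)\wh\sP_{t+1}.
\]
Iterating proves all the claims in the operator norm.

For spatial decay, fix a site $k$ and a small $z>0$. Let $E:=\operatorname{diag}(e^{z|i-k|})$ and $M^z:=EME^{-1}$. Each of $A_t,A_t^\top,H,H^\top$ changes by $O(z)$ in operator norm under this conjugation. Consider the map
\[
(P,A,A',H,H')\mapsto\wh P-\wh PH'(H\wh PH'+I)^{-1}H\wh P,\qquad \wh P:=APA'+qI .
\]
It commutes with conjugation. It is holomorphic and bounded on a fixed operator-norm ball about $(\sP_{t-1},A_t,A_t^\top,H,H^\top)$. At that point its value is $\sP_t$, and its derivative in $P$ is $\dot P\mapsto\sM_t\dot P\sM_t^\top$. Lemma \ref{lem:stab}(2), with the changes in the last four arguments as inputs, gives $\|\sP_t^z-\sP_t\|_\op\le Cz$.

The same bound follows for $\wh\sP_t,\sS_t^{-1},\sK_t$ and $\sM_t$. For a fixed small $z$, Lemma \ref{lem:stab}(1) then gives $\|\Psi^z_{t,s}\|_\op\le C\lambda^{t-s}$. The $(i,k)$ entry of $M^z$ is $e^{z|i-k|}M_{ik}$. Since $k$ is arbitrary and balls grow polynomially, the lemma holds with $a=z/4$.
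\end{proof}

Let a superscript $\rho$ denote the quantities obtained from \eqref{eq:KF} with the gain $\sK_t^\rho:=\mathrm K(\rho\circ\wh\sP_t^\rho)$. Put $\sS_t^\rho:=H(\rho\circ\wh\sP^\rho_t)H^\top+I$.

\begin{lemma}\label{lem:taper}
For $\ell\ge C$, the matrices $\wh\sP_t^\rho,\sK_t^\rho,\sS_t^\rho,(\sS_t^\rho)^{-1}$ are within $C/\ell$ of their untapered versions in $\|\cdot\|_a$. Also $\|\Psi^\rho_{t,s}\|_a\le C\lambda^{t-s}$.
\end{lemma}
\begin{proof}
Given $P$ and $u$, set
\[
\wh P:=A_tPA_t^\top+qI,\qquad K:=\mathrm K\big(\wh\sP_t+u+\rho\circ(\wh P-\wh\sP_t)\big),
\]
and define $\cG_t(P,u):=(I-KH)\wh P(I-KH)^\top+KK^\top$. Tapering does not increase $\|\cdot\|_a$. Hence $\cG_t$ is holomorphic and bounded on a $\|\cdot\|_a$-ball about $(\sP_{t-1},0)$, uniformly in $\ell$. Its value at the center is $\sP_t$. By \eqref{eq:orth}, the variation of $K$ does not contribute to the derivative there, which is again $\dot P\mapsto\sM_t\dot P\sM_t^\top$.

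The tapered recursion corresponds to the input $u_t=\rho\circ\wh\sP_t-\wh\sP_t$. This satisfies $\|u_t\|_a\le C\|\wh\sP_t\|_{2a}/\ell$. Now apply both parts of Lemma \ref{lem:stab}.
\end{proof}

We now consider the filter \eqref{eq:anom}, \eqref{eq:cmean} with model $F=F^*+G$, data $Hx_t+\zeta_t$ and initial mean $m_0=x_0+\zeta_0$. Both $G$ and $\zeta_{0:T}$ are treated as complex variables. Put $v_t:=S_t^{-1}e_t$, and index the entries of $e,v,\zeta$ by space-time locations.

\begin{proposition}\label{prop:holo}
There is $r_\ell>0$ such that the filter is well defined and holomorphic on the domain $\|G\|<4r_\ell$, $\max_\beta|\zeta_\beta|<4r_\ell$. On this domain:
\begin{enumerate}
\item[(1)] $|m_t-x_t|_\infty$, $\|K_t-\sK_t^\rho\|_a$, $\|S_t-\sS_t^\rho\|_a$ and $\|S_t^{-1}-(\sS_t^\rho)^{-1}\|_a$ are at most $C_\ell(\kappa+\sigma+\|G\|+\max_\beta|\zeta_\beta|)$.
\item[(2)] $|e_\alpha|+|v_\alpha|\le C_\ell$, and $|\partial e_\alpha/\partial\zeta_\beta|+|\partial v_\alpha/\partial\zeta_\beta|\le C_\ell\lambda_\ell^{|\alpha-\beta|}$.
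\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: substitute particles.} Using the same draws, define $\sX_0:=X_0$ and
\[
\wh\sX_t:=A_t\sX_{t-1}+\sqrt q\,\Xi_t,\qquad \sW_t:=\Gamma_t-H\wh\sX_t,\qquad \sX_t:=\wh\sX_t+\sK_t^\rho\sW_t .
\]
By Lemma \ref{lem:taper}, a row of these matrices at location $\alpha$ is a linear combination of rows of the draws. The coefficient of a row at $\beta$ is at most $C\lambda^{|\alpha-\beta|}$. So the rows are bounded. By \eqref{eq:kappa}, the inner product of rows at $\alpha$ and $\alpha'$ is within $C\kappa(1+|\alpha-\alpha'|)$ of its \emph{ideal value}, meaning its value for exactly orthonormal draws.

The ideal value of $\wh\sX_t\wh\sX_t^\top$ is $\wh\sP_t^\rho$. For $s<t$, the ideal value of $\wh\sX_t\sW_s^\top$ is
\begin{equation}\label{eq:ideal}
A_t\Psi^\rho_{t-1,s}\big(\sK_s^\rho-(I-\sK_s^\rho H)\wh\sP_s^\rho H^\top\big).
\end{equation}
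By \eqref{eq:orth} and Lemma \ref{lem:taper}, this matrix has $\|\cdot\|_a$-norm at most $C/\ell$.

\emph{Step 2: one step of the filter.} Let $w=(m,X)$ with $X\mathbf 1=0$, normed by $|m|_\infty+|X|_\infty$. Let $\cG_t(w,u)$ be one filter step with input $u=(G,\zeta_t)$, and put $\bar w_t:=(x_t,\sX_t)$. For $\|G\|\le1$, on the $r_0/2$-neighborhood of $\cK$, Cauchy's estimates give
\begin{equation}\label{eq:local}
|\partial_jF_i|\le Ce^{-a_0|i-j|},\qquad |\partial_j\partial_kF_i|\le Ce^{-a_0(|i-j|+|i-k|)/2}.
\end{equation}
The $n$-th difference quotient in \eqref{eq:anom} equals $\int_0^1DF(m+h\sigma X^n)X^n\,dh$. Apply \eqref{eq:local} and Minkowski's inequality to each row. Uniformly on a fixed ball about $(\bar w_{t-1},0)$, this gives
\[
\wh X=DF(m)X+\sqrt q\,\Xi_t+O(\sigma)\quad\text{in }|\cdot|_\infty .
\]
Also $\|\rho\circ(XY^\top)\|_a\le C_\ell|X|_\infty|Y|_\infty$. On a ball whose radius depends on $\ell$, the matrix $\wh C$ is therefore close to $\rho\circ\wh\sP_t^\rho$. A Neumann series bounds $S^{-1}$ and $K$ in $\|\cdot\|_a$ there. Thus $\cG_t-\bar w_t$ is holomorphic and bounded on this ball.

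At the center the innovation is zero, so variations of the gain do not affect the mean. It follows that $\cG_t(\bar w_{t-1},0)$ is within $C_\ell(\kappa+\sigma)$ of $\bar w_t$. Its Jacobian is within $C_\ell(\kappa+\sigma)$ of the triangular map
\[
\cT_t(\dot m,\dot X):=\big(\sM_t^\rho\dot m,\ \ \sM_t^\rho\dot X+\dot K_t\sW_t+\mathcal V_t\dot m\big).
\]
Here $\mathcal V_t$ is the exact derivative of the anomalies with respect to the mean, which is bounded by $C_\ell$, and
\begin{equation}\label{eq:Kdot}
\dot K_t:=(I-\sK_t^\rho H)\big[\rho\circ\big(A_t\dot X\wh\sX_t^\top+\wh\sX_t\dot X^\top A_t^\top\big)\big]H^\top(\sS_t^\rho)^{-1}.
\end{equation}

\emph{Step 3: decay in time.} The mean block of $\cT_t$ is exponentially stable by Lemma \ref{lem:taper}. For the anomaly block, start at time $s$ with $|\dot X_s|_\infty=1$. Then
\begin{equation}\label{eq:duhamel}
\dot X_{t-1}=\Psi^\rho_{t-1,s}\dot X_s+\sum_{s<t'<t}\Psi^\rho_{t-1,t'}\dot K_{t'}\sW_{t'}.
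\end{equation}
Insert this into \eqref{eq:Kdot}. Earlier gain variations enter only through $\sW_{t'}\wh\sX_t^\top$. Split this matrix into its ideal value, bounded through \eqref{eq:ideal}, and the entrywise error from Step 1. The result is
\[
\|\dot K_t\|_a\le C_\ell\lambda^{t-s}+\Big(\frac C\ell+C_\ell\kappa\Big)\sum_{s<t'<t}(1+t-t')\lambda^{t-t'}\|\dot K_{t'}\|_a,
\]
where $C$ and $\lambda$ do not depend on $\ell$. Take $\ell$ large and then $\kappa$ small, so that
\[
(C/\ell+C_\ell\kappa)\sum_{k\ge1}(1+k)\lambda^{k/2}\le1/2.
\]
Induction gives $\|\dot K_t\|_a\le2C_\ell\lambda^{(t-s)/2}$, and \eqref{eq:duhamel} shows that $\dot X_t$ decays exponentially. Both diagonal blocks are therefore exponentially stable, and so is $\cT_t$. Lemma \ref{lem:stab}(2) now gives the domain, holomorphy, claim (1) and the first bound in (2). It also shows that the derivatives in (2), for $\alpha=(t,i)$ and $\beta=(s,k)$, are at most $C_\ell\lambda_\ell^{t-s}$. They vanish for $t<s$.

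\emph{Step 4: decay in space.} Weight row $i$ of every variation by $e^{a|i-k|/2}$ before taking the maximum over rows. We claim that the differential of $(w_{t-1},\zeta_t)\mapsto(w_t,e_t,v_t)$ is bounded by $C_\ell$ in this weighted norm. For the forecast, this follows from \eqref{eq:local}. Matrices bounded in $\|\cdot\|_a$ act boundedly. The variation $\dot C$ of $\wh C$ has bandwidth $\ell$, and its entries in row $i$ are at most $C_\ell e^{-a|i-k|/2}$. It therefore maps arrays bounded in $|\cdot|_\infty$ to arrays bounded in the weighted norm. The variations of $K$ and $S^{-1}$ are $(I-KH)\dot CH^\top S^{-1}$ and $-S^{-1}H\dot CH^\top S^{-1}$, and they are applied only to bounded arrays. This proves the claim.

The derivatives in (2) are thus also at most $C_\ell^{t-s+1}e^{-a|i-k|/2}$. Take a geometric mean of this bound and the bound from Step 3, giving this one a sufficiently small weight. This proves (2).
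\end{proof}

Below we decrease $r_\ell$ when needed, and we take $c_\ell\le r_\ell$ in \eqref{eq:standing}.

\section{Proofs of Theorem \ref{thm:unbiased} and Corollary \ref{cor:oracle}}
We use Caffarelli's contraction theorem \cite{Caf}: a standard Gaussian conditioned on a convex body is the image of a standard Gaussian under a $1$-Lipschitz map. The set defining $\cE$ is convex. So if a real function $f$ is $L$-Lipschitz on it, Gaussian concentration gives
\begin{equation}\label{eq:gauss}
\operatorname{Var}(f(\zeta)\mid\cE)\le\eps^2L^2,\qquad
\mathbb P\big(|f(\zeta)-\E[f(\zeta)\mid\cE]|>\eps L\sqrt{2\tau}\ \big|\ \cE\big)\le2e^{-\tau}.
\end{equation}
From here on, $\zeta$ denotes $\zeta_{1:T}$.

\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
We have $\mathbb P(|\zeta_\alpha|>r_\ell)=e^{-r_\ell^2/(2\eps^2)}$, and Chernoff's bound gives $\mathbb P(\chi^2_{2dT}>4dT)\le(2/e)^{dT}$. Hence $\mathbb P(\cE)\ge1-\pi_\eps$.

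The law of $\zeta$ given $\cE$ is invariant under $\zeta\mapsto e^{\mathrm i\phi}\zeta$. On $\cE$, Proposition \ref{prop:holo} shows that $z\mapsto\Lambda(F,z\zeta)$ is bounded and holomorphic for $|z|<2$. Therefore
\[
\E[\Lambda(F,\zeta)\mid\cE]=\E\Big[\frac1{2\pi}\int_0^{2\pi}\Lambda(F,e^{\mathrm i\phi}\zeta)\,d\phi\ \Big|\ \cE\Big]=\Lambda(F,0)=\cL^0(F).
\]
Derivatives in $F$ are also bounded and holomorphic in $\zeta$, so the same argument applies to them.

For \eqref{eq:conc}, restrict $e$ and $v$ to times $t>t_0$, so that $\Lambda=\frac12\sum_\alpha e_\alpha v_\alpha$. By Proposition \ref{prop:holo}(2) and Schur's test, the Jacobians of $e$ and $v$ in $\zeta$ have operator norm at most $C_\ell$. Since $|v|\le C_\ell|e|$,
\[
|\nabla_\zeta\Lambda|\le C_\ell|e(\zeta)|\le C_\ell\big(|e(0)|+|\zeta|\big).
\]
At $\zeta=0$ the matrices $S_t$ are real, symmetric and close to $\sS_t$, and $I\preceq\sS_t\preceq CI$. Hence
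\begin{equation}\label{eq:equiv}
c|e(0)|^2\le\cL^0(F)\le C|e(0)|^2 .
\end{equation}
So $\cL$ is Lipschitz on $\cE$ with constant $C_\ell(\sqrt{\cL^0(F)}+\eps\sqrt{dT})$. Now apply \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Apply \eqref{eq:conc} with $\tau'$ to each element of $\cF_0$. By Young's inequality and $\tau'\le dT$, with the stated probability,
\[
|\cL(F)-\cL^0(F)|\le\tfrac12\cL^0(F)+C_\ell\eps^2\sqrt{\tau'dT}\qquad\text{for all }F\in\cF_0 .
\]
Both losses are $C_\ell dT$-Lipschitz in $F$ by Cauchy's estimates, so the inequality extends to $\cF$. Consequently,
\[
\cL^0(\wh F)\le3\inf_{\cF}\cL^0+C_\ell\eps^2\sqrt{\tau'dT}.
\]

It remains to compare $\cL^0(F)$ with the error $G=F-F^*$. In the noise-free run, $\delta_t:=m_t-x_t$ satisfies
\[
\delta_t=(I-K_tH)\big(\bar A_t\delta_{t-1}+G(x_{t-1})\big),\qquad e_t=-H\big(\bar A_t\delta_{t-1}+G(x_{t-1})\big),
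\]
where $\bar A_t$ is the average of $DF$ between $x_{t-1}$ and $m_{t-1}$. By Proposition \ref{prop:holo}(1), $(I-K_tH)\bar A_t$ is close to $\sM_t^\rho$. Lemma \ref{lem:stab}(1), \eqref{eq:equiv} and the choice of $t_0$ then give
\[
\cL^0(F)\le C_\ell\Big(\sum_{t<T}|G(x_t)|^2+\eps^2\Big).
\]
If $H=I$, then $\delta_t=-(I-K_t)e_t$ and $G(x_t)=-e_{t+1}-\bar A_{t+1}\delta_t$. So $|G(x_t)|\le C_\ell(|e_t|+|e_{t+1}|)$, and \eqref{eq:equiv} gives the last claim.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:real}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the Gaussian vector.} Consider the linear filter with $\dot m_0=0$ and
\begin{equation}\label{eq:lin}
\dot e_t=\zeta_t-H(A_t\dot m_{t-1}+B_tu),\qquad \dot m_t=A_t\dot m_{t-1}+B_tu+\sK_t\dot e_t .
\end{equation}
Define real matrices $\cW$ and $D$ by $(\sS_t^{-1/2}\dot e_t)_{t=1}^T=\cW\zeta-Du$. This is the Kalman filter for the auxiliary model
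\[
\varphi_0\sim\cN(0,I),\qquad \varphi_t=A_t\varphi_{t-1}+B_tu+\cN(0,qI),\qquad \zeta_t=H\varphi_t+\cN(0,I).
\]
In that model the normalized innovations have identity covariance, while the data have covariance at least $I$. Hence $\cW\cW^\top\preceq I$. Writing the Gaussian likelihood in two ways gives, for real $\zeta$ and $u$,
\[
|\cW\zeta-Du|^2=\min_\varphi\Big\{|\varphi_0|^2+\sum_{t=1}^T\big(|\zeta_t-H\varphi_t|^2+q^{-1}|\varphi_t-A_t\varphi_{t-1}-B_tu|^2\big)\Big\}.
\]
Taking $\zeta=0$ shows that $J:=D^\top D\succeq I_T^q$. Thus
\[
Z:=J^{-1}D^\top\cW\eta
\]
satisfies \eqref{eq:Z}. Each time block of $D$ has norm at most $C\sqrt d$ by Lemma \ref{lem:KF}, so $J\preceq CdT\,I$. By symmetry and \eqref{eq:gauss}, $\|Z\|_\cE\le C\eps/\sqrt{dT}$.

\emph{Step 2: derivative bounds.} Let $\Lambda_\alpha:=\frac12e_\alpha v_\alpha$. Restrict $\theta$ to a small ball about $\theta^*$, and each $\zeta_\beta$ to $|\zeta_\beta|\le2r_\ell$. Proposition \ref{prop:holo}(2) and Cauchy's estimates give, for $k\le3$,
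\begin{equation}\label{eq:der}
|\nabla_\theta^k\Lambda_\alpha|\le C_\ell,\qquad
|\partial_{\zeta_\beta}\nabla_\theta^k\Lambda_\alpha|\le C_\ell\lambda_\ell^{|\alpha-\beta|},\qquad
|\partial_{\zeta_\beta}\partial_{\zeta_{\beta'}}\nabla_\theta^k\Lambda_\alpha|\le C_\ell\lambda_\ell^{(|\alpha-\beta|+|\alpha-\beta'|)/2}.
\end{equation}
The last bound is the geometric mean of the two bounds obtained by applying Cauchy's estimate in either variable. Sum over $\alpha$. The first partial derivatives of $\nabla_\theta^k\Lambda$ in $\zeta$ are then at most $C_\ell$. By Schur's test, the Hessian in $\zeta$ of each component has operator norm at most $C_\ell$.

Setting $\zeta_0=0$ changes $\nabla_\theta^k\Lambda$ by at most $C_\ell d\lambda_\ell^{t_0}\le C_\ell\eps^2$. This is absorbed by the bounds in Step 4, so we take $\zeta_0=0$ when deriving them.

\emph{Step 3: the quadratic part.} At $(\theta,\zeta)=(\theta^*,0)$ we have $m_t=x_t$ and $e_t=0$ exactly. Hence $\nabla_\theta\Lambda(\theta^*,0)=0$. The first variation of $e_t$ is given by \eqref{eq:lin}, with $\sK_t$ replaced by the gain $K_t$ of this noise-free run. The quadratic Taylor term of $\Lambda$ is $\frac12\sum_{t>t_0}\dot e_t^\top S_t^{-1}\dot e_t$.

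By Lemma \ref{lem:taper} and Proposition \ref{prop:holo}(1), $K_t$ and $S_t^{-1}$ are within $\omega$ of $\sK_t$ and $\sS_t^{-1}$. Treat $(K_t-\sK_t)\dot e_t$ as a forcing term in the stable recursion \eqref{eq:lin}. Then changing the gains changes the sequence $\dot e$ by at most $\omega(|\zeta|+\sqrt{dT}|u|)$. Deleting the first $t_0$ blocks changes $D$ by at most $C\sqrt{dt_0}$. Therefore
\begin{equation}\label{eq:quad}
\|\nabla_\theta^2\Lambda(\theta^*,0)-J\|_\op\le\omega\,dT,\qquad
\|\partial_\zeta\nabla_\theta\Lambda(\theta^*,0)+D^\top\cW\|_\op\le\omega\sqrt{dT}.
\end{equation}

\emph{Step 4: the gradient and the Hessian.} On $\cE$ we have $\sum_\beta|\zeta_\beta|\le2\eps\,dT$. Since $\eps\le\sigma$, \eqref{eq:der} and \eqref{eq:quad} give
\begin{equation}\label{eq:hess}
|\nabla\cL(\theta^*)|\le C_\ell\,\eps\,dT,\qquad \|\nabla^2\cL(\theta)-J\|_\op\le\big(\omega+C_\ell|\theta-\theta^*|\big)dT .
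\end{equation}
The function $\mathcal R(\zeta):=\nabla_\theta\Lambda(\theta^*,\zeta)+D^\top\cW\zeta$ is holomorphic and vanishes at zero. By the mean value property, \emph{its mean given $\cE$ is exactly zero}. By Step 2 and \eqref{eq:quad}, its Lipschitz constant on $\cE$ is at most $(\omega+C_\ell\eps)\sqrt{dT}$. Taking real parts and using \eqref{eq:gauss},
\begin{equation}\label{eq:score}
\|\nabla\cL(\theta^*)+D^\top\cW\eta\|_\cE\le\omega\,\eps\sqrt{dT}.
\end{equation}

\emph{Step 5: conclusion.} Choose $r'_\ell$ small, and then the constants in \eqref{eq:standing}. By \eqref{eq:hess}, the Hessian lies between $\frac12c_0dT\,I$ and $CdT\,I$ on the ball of radius $r_\ell'$. Strong convexity and \eqref{eq:hess} give $|\wh\theta-\theta^*|\le C_\ell\eps\le r_\ell'/4$. So $\cL$ is well conditioned.

Let $\bar J$ be the average Hessian on the segment from $\theta^*$ to $\wh\theta$. Then $\|\bar J-J\|_\op\le\omega\,dT$ and $\|\bar J^{-1}\|_\op\le C/(dT)$. Since $\nabla\cL(\wh\theta)=0$,
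\[
\wh\theta-\theta^*-Z=-\bar J^{-1}\big(\nabla\cL(\theta^*)+D^\top\cW\eta\big)+\bar J^{-1}(J-\bar J)Z .
\]
The theorem follows from \eqref{eq:score} and the bound on $\|Z\|_\cE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
We regard \eqref{eq:mean} as \eqref{eq:cmean} with $\zeta=\eta$ and additional inputs. Let
\[
b(m,X,F):=\eps^{-2}\Big(\frac1N\sum_nF(m+\sigma X^n)-F(m)\Big).
\]
The columns of $X$ sum to zero and $\sigma^2/N\le\eps^2$. Taylor's theorem and \eqref{eq:local} therefore give $|b|_\infty\le C|X|_\infty^2$. Consider the recursion
\[
\wh m_t=F(m_{t-1})+z\,b(m_{t-1},X_{t-1},F)+\sqrt q\,\bar\xi_t,\qquad m_t=\wh m_t+K_t(e_t+\bar\gamma_t).
\]
It equals \eqref{eq:mean} at $z=\eps^2$. Steps 1--3 of the proof of Proposition \ref{prop:holo} apply with the enlarged input $(G,z,\eta_t,\bar\xi_t,\bar\gamma_t)$, because the map at zero input is unchanged. At $z=0$, Step 4 applies as well. So \eqref{eq:der} holds at $z=0$ with $\zeta$ replaced by $\chi:=(\eta,\bar\xi,\bar\gamma)$.

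The entries of $\bar\xi$ and $\bar\gamma$ are independent $\cN(0,\eps^2/N)$ variables. Let $\cE'$ be the event that $|\chi|_\infty\le r_\ell$ and $|\chi|^2\le6dT\eps^2$. Gaussian and chi-square tail bounds give $\mathbb P(\cE')\ge1-\pi_\eps$.

By Cauchy's estimates, setting $z=0$ changes the gradient and Hessian of $\Lambda$ by at most $C_\ell\eps^2dT$. Up to a constant, the sum of the log-determinants is $\sum_t\operatorname{Tr}\log\big(S_t(\sS_t^\rho)^{-1}\big)$. This is holomorphic in $\theta$ and at most $dT$ in modulus. Its contribution to the gradient and Hessian of $\cL^{\rm AD}$ is therefore also at most $C_\ell\eps^2dT$. Hence \eqref{eq:hess} holds for $\cL^{\rm AD}$ on $\cE'$.

At $z=0$, expand $\nabla_\theta\Lambda(\theta^*,\chi)$ to first order in $\chi$. The remainder is at most $C_\ell|\chi|^2\le C_\ell\eps^2dT$. The term linear in $\eta$ is described by \eqref{eq:quad}. The term linear in $(\bar\xi,\bar\gamma)$ has coefficients bounded by $C_\ell$. The set defining $\cE'$ is symmetric and convex, so after standardizing the coordinates we may again use the contraction theorem. This gives
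\[
\|\nabla\cL^{\rm AD}(\theta^*)+D^\top\cW\eta\|_{\cE'}\le\big(\omega+C_\ell N^{-1/2}\big)\eps\sqrt{dT}+C_\ell\eps^2dT .
\]
Step 5 of the previous proof, with this bound in place of \eqref{eq:score}, finishes the argument.
\end{proof}

\section{Proof of Theorem \ref{thm:CR}}
Restricting a minimizer in \eqref{eq:info} to two adjacent intervals shows that, for all $q\ge0$,
\begin{equation}\label{eq:super}
I^q_{T+T'}(x_0)\succeq I_T^q(x_0)+I_{T'}^q(x_T).
\end{equation}
Fix $L$. Then $I_L^0$ is bounded, and $I_L^q$ increases as $q$ decreases. A minimizer in \eqref{eq:info} violates the constraints by at most $(q\,u^\top I_L^0u)^{1/2}$ in Euclidean norm. Comparing it with the exact solution that has the same $\varphi_0$ shows that $I_L^q\uparrow I_L^0$ as $q\downarrow0$.

Let $\bar I_L^q:=L^{-1}\int I_L^q\,d\mu$. Let $L_k:=2^kL$, with $L$ as in the theorem. By \eqref{eq:super}, the positive definite matrices $\bar I^0_{L_k}$ increase with $k$. Define $V$ as the decreasing limit of their inverses.

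\emph{Upper bound.} Apply \eqref{eq:super} to blocks of length $L_k$ and average over the $L_k$ possible offsets. This gives
\[
I_T^q(x_0)\succeq\frac1{L_k}\sum_{t=0}^{T-L_k}I^q_{L_k}(x_t).
\]
By Birkhoff's theorem, $I_T^q/T\succeq\bar I_{L_k}^q-o(1)I$ almost surely. It suffices to know this for rational $q$. The matrix $\bar I^q_{L_k}$ is positive definite for small $q$, and $I_T^{q'}\succeq(q/q')I_T^q$ for $q'\ge q$. This proves excitation for every $q>0$. Letting $q\downarrow0$ and then $k\to\infty$, we obtain for every $v\in\R^p$
\begin{equation}\label{eq:upper}
\lim_{q\downarrow0}\ \limsup_{T\to\infty}\ T\,v^\top(I_T^q)^{-1}v\le v^\top Vv .
\end{equation}

\emph{Lower bound.} Fix $v$ and put $u:=Vv$. Since $V\preceq(\bar I^0_{L_k})^{-1}$, we have $V\bar I^0_{L_k}V\preceq V$. Kingman's theorem \cite{King} states that a nonnegative, integrable, superadditive process over an ergodic system, divided by $T$, converges almost surely to the limit of its normalized means. By \eqref{eq:super},
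\[
\lim_{T\to\infty}T^{-1}u^\top I_T^0u=\lim_{k\to\infty}u^\top\bar I_{L_k}^0u\le v^\top Vv .
\]
The variational formula for the inverse gives $T\,v^\top(I_T^0)^{-1}v\ge2v^\top u-T^{-1}u^\top I_T^0u$. Hence
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\ T\,v^\top(I_T^0)^{-1}v\ge v^\top Vv .
\end{equation}

Finally, $(I_T^0)^{-1}\preceq(I_T^q)^{-1}$. Apply \eqref{eq:upper} and \eqref{eq:lower} to the coordinate vectors and their pairwise sums. Polarization gives both limits in the theorem. \qed

\end{document}
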